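\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}[section]

\begin{document}

\title{\bf Occam Factor for Random Graphs: Consistency from Chebyshev's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Wang, Pisano and Priebe on the
consistency of Bayesian evidence for choosing between the Erd\H{o}s--R\'enyi
(ER) and independent edge (IE) graph models. The theorem says that, on a large
ER$(p)$ graph, the evidence selects IE with high probability if $p=1/2$, and ER
otherwise. We obtain both cases from a single inequality. The proof uses only
Chebyshev's inequality and the fact that binomial coefficients increase toward
the middle. It needs no approximation of factorials, no central limit theorem
and no exponential tail bound, and it gives explicit bounds for finite graphs.
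\end{abstract}

\section{Introduction}

The analysis of a network usually begins with a choice of random graph model.
One way to make this choice is to give each candidate a prior and select the
candidate with the largest marginal likelihood, or evidence \citep{RP}.
\cite{WPP} carried this out for the Erd\H{o}s--R\'enyi (ER) model, in which all
edges share one probability $p$, and the independent edge (IE) model, in which
each edge has its own. Their main theoretical result, Theorem 3.1 of their
paper, says that the evidence is consistent for ER$(p)$ except at $p=1/2$,
where it selects IE with probability tending to one.

Their proof first locates the edge counts for which IE is selected. It takes a
moderate-deviation expansion of the binomial coefficients, solves for two
critical counts, and checks that the expansion is valid there. It then applies
the central limit theorem to the moving interval between these counts.

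The Bayes factor in question is also the classical one for testing whether a
coin is fair \citep{Jeffreys}, so other proofs are available. One may expand
its logarithm by Stirling's formula or local asymptotic normality, as
\cite{Ormerod} and \cite{Datta} do for related Bayes factors. One may instead
use the general theory of point null hypotheses \citep{DassLee,ChibKuffner},
which rests on martingale convergence under the null and a Kullback--Leibler
support condition under the alternative.

The purpose of this article is to prove the theorem without these tools. We
bound the sum of the two prior-averaged error probabilities of the procedure.
One summand is exactly the probability that must vanish when $p=1/2$. The other
is the relative width of the interval of edge counts on which IE is selected,
so it settles every $p\ne1/2$.

In Section \ref{sec:background} we recall the classical identity behind the
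argument and the closest earlier work. In Section \ref{sec:graphs} we compute
the two evidences and state the theorem, along with a complement for graphs
drawn from IE. We compare the available proofs in Section
\ref{sec:discussion}. The proofs themselves are in the Appendix.

\section{Evidence and Overlap}\label{sec:background}

For discrete data $x$, a model with likelihood $f(x\mid\psi)$ and proper prior
$\rho$ has \textit{evidence} $E(x)=\int f(x\mid\psi)\rho(\psi)\,d\psi$, which
is a probability mass function in $x$. Suppose we select model 1 over model 2
on the set $W=\{x:E_1(x)>E_2(x)\}$. The two prior-averaged error probabilities
then add up to the \textit{overlap} of the evidences:
\begin{equation}\label{eq:overlap}
 \sum_{x\in W}E_2(x)+\sum_{x\notin W}E_1(x)=\sum_x\min\{E_1(x),E_2(x)\}.
\end{equation}
We can bound the right-hand side without knowing $W$, by replacing each
minimum with whichever of its two entries is convenient.

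This is the familiar fact that a likelihood ratio test minimizes the sum of its
errors; see \cite{DeGroot} and, for evidences, Lemma 1 of \cite{PP}. The
closest use of it that we know is by \citet[Section 2.2 and Theorem
4.8]{Kleijn}, who derives Bayes factor consistency from tests with small
prior-averaged errors. A small averaged error does not in general control the
error at a given parameter value, and Kleijn bridges this gap with a condition
called remote contiguity. We bridge it by observing that $W$ is a centered
interval. The interval shape is itself standard in one-parameter exponential
families (see, e.g., \citealp{SW}), and we bound \eqref{eq:overlap} by the
usual split into typical and atypical outcomes \citep[Chapter 3]{CT}. Our
contribution is only to combine these facts so that one estimate proves the
whole theorem.

\section{Evidence for Random Graphs}\label{sec:graphs}

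Let $G$ be an undirected graph on $n_v$ vertices, with self-loops allowed, so
that there are $n=\binom{n_v}{2}+n_v$ possible edges. Write $A_1,\dots,A_n$ for
their indicators and $S=\sum_i A_i$ for the number of edges. Under
IE$(\boldsymbol p)$ the $A_i$ are independent Bernoulli$(p_i)$ variables, and
ER$(p)$ is the case $p_1=\dots=p_n=p$.

\subsection{The Bayes Factor for Models IE and ER}

Following \cite{WPP}, we give $p$ the $U(0,1)$ prior under ER, and give the
$p_i$ independent Beta$(1/n,1/n)$ priors under IE. Each $p_i$ has prior mean
$1/2$, so each possible edge, present or absent, contributes a factor $1/2$ to
the evidence for IE. The evidence for ER is a beta integral. Thus
\begin{equation*}
 E_{IE}=2^{-n},\qquad
 E_{ER}=\int_0^1p^S(1-p)^{n-S}\,dp=\frac{1}{(n+1)\binom nS}.
\end{equation*}
Put $b_k=\binom nk2^{-n}$ for $0\le k\le n$. Then
\begin{equation}\label{eq:W}
 \log\frac{E_{IE}}{E_{ER}}>0
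 \quad\Longleftrightarrow\quad
 S\in W:=\Big\{k:\ b_k>\frac1{n+1}\Big\}.
\end{equation}

\subsection{Model Selection When ER Is True}

The limit in the following result is Theorem 3.1 of \cite{WPP}. We prove it,
together with the finite-sample bounds, in Appendix \ref{app:main}.

\begin{theorem}\label{thm:main}
With the priors above, and for $p\in[0,1]$, let
\begin{equation*}
 Q_n(p)=P\Big(\log\frac{E_{IE}}{E_{ER}}>0\ \Big|\ G\sim\mathrm{ER}(p)\Big).
\end{equation*}
Then
\begin{equation*}
 \lim_{n_v\to\infty}Q_n(p)=
 \begin{cases}1,&\text{if }p=\frac12,\\[2pt] 0,&\text{if }p\ne\frac12.\end{cases}
\end{equation*}
More precisely, for every $n_v$ we have $Q_n(\frac12)\ge1-3n^{-1/3}$, and
\begin{equation*}
 Q_n(p)\le\frac{1}{n(p-\frac12)^2}
 \qquad\text{whenever}\quad |p-\tfrac12|\ge3n^{-1/3}.
\end{equation*}
\end{theorem}

The last bound shows that $Q_n(p)\to0$ uniformly over
$|p-\frac12|\ge3n^{-1/3}$. It therefore limits the width of the spike at
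$p=1/2$ seen in the simulations of \cite{WPP}. It also allows $p$ to vary with
$n_v$, as it does for sparse graphs.

\begin{remark}
The proof works for any number $n$ of possible edges, so it covers graphs
without self-loops and directed graphs. Of the IE prior it uses only that the
$p_i$ are independent with mean $1/2$.
\end{remark}

\subsection{Model Selection When IE Is True}

The same inequality also gives a result for graphs drawn from the larger
model. It is proved in Appendix \ref{app:IE} and plays no part in the proof of
Theorem \ref{thm:main}.

\begin{theorem}\label{thm:IE}
With the priors above, let $G\sim\mathrm{IE}(\boldsymbol p)$, where
$\boldsymbol p\in[0,1]^n$ varies with $n_v$ and satisfies
$\sum_ip_i=n/2+o(\sqrt{n\log n})$. Then the evidence selects IE with
probability tending to $1$ as $n_v\to\infty$.
\end{theorem}

Theorem 3.2 of \cite{WPP} states a finite-sample Gaussian lower bound for this
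probability. It assumes that no $p_i$ is too close to $0$ or $1$, and that
$|\sum_ip_i-n/2|<\frac12\sqrt{n^{1-\delta}\log n}$. For fixed $\delta>0$,
Theorem \ref{thm:IE} gives the large-graph conclusion with no condition on the
individual $p_i$. We make no claim about their finite-sample bound.

\section{Discussion}\label{sec:discussion}

We have proved the consistency theorem without approximating the Bayes factor
or solving for the endpoints of $W$. Those endpoints are the delicate part of
the original proof. Indeed, the expansion used there places them at
$\frac12\big(n\pm\sqrt{n\log(2n/\pi)}\big)+o(1)$ and not at the stated
$\frac12\big(n\pm\sqrt{n\log n}\big)+o(1)$, although the difference does not
affect the limit in Theorem \ref{thm:main}.

Our argument also needs less than the natural elementary approach, which treats
the two cases separately. For $p\ne1/2$, that approach has to overcome the
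factor $n+1$ in the Bayes factor $(n+1)b_S$. Applying Chebyshev's inequality
directly gives only $(n+1)b_k\le n(n+1)/(2k-n)^2$, a bound that always exceeds
$1$. One is therefore led to higher moments, an entropy bound, or the
inequality of \cite{Hoeffding}. Keeping both terms on the left of
\eqref{eq:overlap} makes this second estimate unnecessary.

The price is that our rates are not sharp. For example, $Q_n(p)$ decays
exponentially for fixed $p\ne1/2$, and the finer tools remain the right ones
when such rates are wanted.

\appendix

\section{Proofs of Theorems}

Under either model $\mathrm{var}(S)\le n/4$, so Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
 P\big(|S-\mathbb ES|\ge r/2\big)\le n/r^2\qquad(r>0).
\end{equation}
We write $P_p$ for probability under ER$(p)$. Thus $b_k=P_{1/2}(S=k)$, and
$Q_n(p)=P_p(S\in W)$ by \eqref{eq:W}.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

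With $r=n^{2/3}$ we have
\begin{equation}\label{eq:key}
 \frac{|W|}{n+1}+P_{1/2}(S\notin W)
 =\sum_{k=0}^n\min\Big\{\frac1{n+1},\,b_k\Big\}
 \le\frac{r+1}{n+1}+\frac n{r^2}\le\frac{3}{n^{1/3}}.
\end{equation}
The equality holds by the definition of $W$. For the next step, bound the
minimum by $1/(n+1)$ for the at most $r+1$ integers $k$ with $|k-n/2|\le r/2$.
Bound it by $b_k$ for the others, and apply \eqref{eq:cheb}.

The second term on the left of \eqref{eq:key} gives
$Q_n(\frac12)\ge1-3n^{-1/3}\to1$.

The first term handles $p\ne\frac12$. Binomial coefficients are symmetric and
increase toward the middle. So if $k\in W$, then $W$ contains all $|2k-n|+1$
integers between $k$ and $n-k$, and hence
\begin{equation*}
 \frac{|2k-n|}{n}\le\frac{|2k-n|+1}{n+1}\le\frac{|W|}{n+1}\le\frac{3}{n^{1/3}}.
\end{equation*}
Put $d=|p-\frac12|$. As soon as $3n^{-1/3}\le d$, the event $S\in W$ forces
$|S-n/2|\le nd/2$, and therefore $|S-np|\ge nd/2$. By \eqref{eq:cheb},
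$Q_n(p)\le1/(nd^2)\to0$.
\qed

\subsection{Proof of Theorem \ref{thm:IE}}\label{app:IE}

Take $n\ge729$, so that the right-hand side of \eqref{eq:key} is at most $1/3$.
Then $P_{1/2}(S\in W)\ge2/3$, so $W$ is a nonempty interval $\{j,\dots,n-j\}$.
Its size $w=n-2j+1$ is at most $(n+1)/3$, which gives $j\ge(n+1)/3$. For
$k\in W$ we thus have
\begin{equation*}
 \frac{b_k}{b_{k-1}}=\frac{n-k+1}{k}\le\frac{n-j+1}{j}=1+\frac wj\le e^{3w/n}.
\end{equation*}
Each $k\in W$ is at most $w$ steps from $j-1$, and $b_{j-1}\le1/(n+1)$. Hence
$b_k\le e^{3w^2/n}/(n+1)$ on $W$. Summing over $W$ and using \eqref{eq:key}
again,
\begin{equation*}
 \frac23\le\frac{w}{n+1}\,e^{3w^2/n}\le3n^{-1/3}e^{3w^2/n}.
\end{equation*}
It follows that $w^2\ge\frac n9\log n-\frac n3\log\frac92$, and so
$w\ge\frac14\sqrt{n\log n}$ for large $n$.

By hypothesis, then, $|\mathbb ES-n/2|\le w/4$ for large $n$. The event
$S\notin W$ forces $|S-n/2|\ge w/2$, and therefore $|S-\mathbb ES|\ge w/4$. By
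\eqref{eq:cheb}, its probability is at most $4n/w^2\le64/\log n\to0$.
\qed

\end{document}
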